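\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PSP}{\mathsf{PSPACE/poly}}
\newcommand{\start}{\mathrm{start}}
\newcommand{\acc}{\mathrm{accept}}

\title{Debate can be judged from an excerpt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a debate, two competing provers argue over the value of a function in front of a judge who reads only a few bits. Brown-Cohen, Irving, Marshall, Newman, Piliouras and Szegedy showed that judges reading $O(\log n)$ bits decide exactly $\PSP$. Their proof converts a polynomial-time judge into a circuit and has the provers cross-examine its gates.

We give a simpler, self-contained proof with no circuit and no cross-examination of the judge. The provers play the classical bisection game, after which each names two of its rounds. The judge treats these four rounds as if they were the whole game, and checks one tape cell. This suffices because the game only ever overwrites two registers: once the honest prover has named the last write to each, nothing the opponent names can change the result.
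\end{abstract}

\section{Introduction}

\emph{AI safety via debate} \cite{ICA} proposes that a human can supervise a much stronger system by judging an argument between two copies of it. The proposal is only useful if the judge can get by on little reading. Brown-Cohen et al.\ \cite{BIMNPS} measure this cost by the \textbf{Debate Query Complexity} $DQC(f)$, the number of bits of the input and transcript that a verifier has to read in a debate about $f$. Their main result \cite[Theorem~9]{BIMNPS} is the following.

\begin{theorem*}
$$\PSP=\{f : DQC(f)\le O(\log n)\}$$
\end{theorem*}

The natural debate for a polynomial-space computation is \emph{bisection}, the game form of Savitch's recursion \cite{Savitch,CKS,ICA}, which is also used in refereed delegation \cite{CRR}. One prover repeatedly announces the middle configuration of the disputed part of the run, and the other chooses which half to dispute next. Eventually the dispute concerns a single step between two configurations, and a few tape cells settle it. The difficulty is to \emph{find} those two configurations in the transcript. Their positions depend on polynomially many choices, and the verifier cannot afford to read them all.

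Known arguments overcome this by adding a polynomial amount of bookkeeping to the debate, together with checks that the bookkeeping is correct. In \cite{BIMNPS}, a polynomial-time verifier is taken from \cite{ICA} and simulated by a circuit. The circuit is then \emph{cross-examined} \cite{BC,BIP}: one prover lists all its gate values and the other looks for a faulty gate. One could instead use the quantified formula of Stockmeyer and Meyer \cite{SM}, with the input as free variables and the matrix in conjunctive normal form, and let a prover name a false clause. The bookkeeping then sits inside the formula, which has fresh copies of both endpoints in every round and constraints tying the copies to the originals. The related characterisation of $\mathsf{PSPACE}$ by probabilistically checkable debates \cite{CFLS} also uses the PCP theorem.

We show that the bookkeeping can be dropped. Each prover names two rounds, and the verifier judges the resulting \emph{excerpt} at face value. It never asks whether a prover named the right rounds, because extra rounds cannot spoil an excerpt that already contains the right ones. This observation (Lemma~\ref{lem:excerpt}) replaces the circuit simulation and the Cross-Examination Lemma of \cite{BIMNPS}. It is a relative of a trick familiar from symmetric alternation \cite{RS}, where a verifier finds a maximum by keeping the larger of two provers' valid candidates. Letting both debaters choose what the judge sees also appears in the pixel-revealing experiment of \cite{ICA}. Our contribution is to apply these ideas to the bisection transcript itself.

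For the converse we follow \cite{BIMNPS} in giving the verifier as advice. Their proof first shortens the debate by transforming the provers' strategies \cite[Lemma~3]{BIMNPS}. We only need to delete quantifiers over variables that do not occur. Both directions are proved from the definitions, without appeal to a complete problem or to the equivalence of debate and $\mathsf{PSPACE}$.

\textbf{Organisation.} Section~\ref{sec:def} recalls the model. Section~\ref{sec:game} describes the bisection game and its excerpts. Section~\ref{sec:main} proves the theorem, and Section~\ref{sec:conclusion} closes with two questions.

\section{Definitions}\label{sec:def}

We use the model of \cite{BIMNPS}. Fix $f:\{0,1\}^n\to\{0,1\}$. Two computationally unbounded provers see an input $x$ and take turns writing bits $\alpha_1,\beta_1,\dots,\alpha_k,\beta_k$. \textbf{Prover 0} writes the $\alpha_i$ and wants the verdict $0$, while \textbf{Prover 1} writes the $\beta_i$ and wants the verdict $1$. The verdict comes from the verifier $V$, a deterministic decision tree of depth at most $\ell$ over the $n+2k$ bits of $(x,\alpha,\beta)$.

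We call Prover $f(x)$ the \emph{honest} prover. The protocol is a \emph{$(k,\ell)$-debate} for $f$ if, on every $x$, the honest prover can force the verdict $f(x)$. Equivalently, for every $x$,
\begin{equation}\label{eq:debate}
f(x)=1 \iff \forall\alpha_1\exists\beta_1\ \dots\ \forall\alpha_k\exists\beta_k:\ V(x,\alpha,\beta)=1 .
\end{equation}

\begin{definition}[Debate Query Complexity \cite{BIMNPS}]
$DQC(f)$ is the least $\ell$ such that $f$ has a $(k,\ell)$-debate for some $k$, however large.
\end{definition}

A family $f=(f_n)$ is in $\PSP$ if there are a deterministic polynomial-space Turing machine and advice strings $a_n$ of polynomial length such that, for all $x\in\{0,1\}^n$, the machine accepts $a_n\#x$ when $f_n(x)=1$ and rejects it otherwise.

\textbf{Conventions.} We may let the provers speak on any fixed schedule, since strict alternation is restored by inserting filler bits that the verifier and the honest prover ignore. A number in $[N]=\{1,\dots,N\}$ is sent as $\lceil\log N\rceil$ bits and read modulo $N$, so every bit string names a number. Logarithms are to base $2$.

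\section{Bisection and Excerpts}\label{sec:game}

We first recall the classical game, written as a sequence of assignments to two registers. In this form it is easy to see which rounds matter.

\subsection{The Bisection Game}

Let $F$ map a set $X$ to itself, and let $F^t$ be its $t$-fold iterate. Two registers $u,v$ start with given elements of $X$. In round $i=1,\dots,m$, Prover~1 writes any $w_i\in X$, and Prover~0 then writes a bit $b_i$ that selects one of the assignments
\[
u\leftarrow w_i \qquad\text{or}\qquad v\leftarrow w_i .
\]
Only the $w_i$ and $b_i$ appear in the transcript. Nobody writes down the registers.

\begin{lemma}[Bisection, after \cite{Savitch,CKS}]\label{lem:bisection}
If $F^{2^m}(u)=v$ at the start, Prover~1 can force $F(u)=v$ at the end. Otherwise, Prover~0 can force $F(u)\ne v$ at the end.
\end{lemma}

\begin{proof}
Consider round $i$ and put $t=2^{m-i}$. If $F^{2t}(u)=v$ before the round, Prover~1 writes $w_i=F^t(u)$, and then $F^t(u)=v$ after either assignment. If $F^{2t}(u)\ne v$ before the round, then every $w_i$ satisfies $F^t(u)\ne w_i$ or $F^t(w_i)\ne v$. Prover~0 selects $v\leftarrow w_i$ in the first case and $u\leftarrow w_i$ otherwise, so $F^t(u)\neq v$ afterwards. The lemma follows by induction on $i$.
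\end{proof}

\subsection{The Excerpt Lemma}

Fix a play of the game. For a set of rounds $S\subseteq[m]$, let $u_S,v_S$ be the register contents obtained from the initial ones by carrying out only the assignments of the rounds in $S$, in their original order.

\begin{lemma}[Excerpt Lemma]\label{lem:excerpt}
Every play has two rounds, not necessarily distinct, such that for every $S$ containing them, $u_S$ and $v_S$ are the final contents of $u$ and $v$.
\end{lemma}

\begin{proof}
For each register take the last round that writes to it, or round $1$ if there is none. The last write to a register is still the last one within $S$, and a register that is never written keeps its initial contents in both cases.
\end{proof}

\section{Characterising PSPACE/poly}\label{sec:main}

\begin{theorem}[\cite{BIMNPS}]\label{thm:main}
$$\PSP=\{f : DQC(f)\le O(\log n)\}$$
\end{theorem}

We take the two inclusions in turn. The first judges the bisection game from an excerpt, and the second evaluates \eqref{eq:debate} directly.

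\begin{lemma}\label{lem:upper}
$\PSP\subseteq\{f : DQC(f)\le O(\log n)\}$
\end{lemma}

\begin{proof}
Take a machine with advice for $f$. As usual, we may assume that it has one tape, that it erases the tape and returns to the first cell before entering its unique accepting state, and that it stays put once it has halted. Fix $n$, and let $s=\mathrm{poly}(n)$ bound the number of cells in use, including those holding $a_n\#x$.

Write a configuration as a string in $X=\Gamma^s$, recording the state in the cell under the head, where $\Gamma=\{0,1\}^g$ for a constant $g$. The next symbol in a cell is a fixed function of the symbols in that cell and its two neighbours, a missing neighbour counting as blank. Extend this rule arbitrarily to all of $\Gamma^3$, and apply it to every cell to get $F:X\to X$. A run cannot repeat a configuration before it halts, so with $m=gs$,
\begin{equation}\label{eq:run}
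f_n(x)=1\iff F^{2^m}(\start(x))=\acc .
\end{equation}
Here the accepting configuration $\acc$ is a fixed string. Since $a_n$ is fixed, each symbol of the initial configuration $\start(x)$ depends on at most one bit of $x$.

\medskip
\noindent\emph{The debate.}
\begin{enumerate}
\item The provers play $m$ rounds of bisection, starting from $u=\start(x)$ and $v=\acc$.
\item Each prover names two rounds. Let $S$ be the set of all rounds named.
\item Prover~0 names a cell $p\in[s]$.
\end{enumerate}
The verdict is $1$ if and only if $F(u_S)$ and $v_S$ agree in cell $p$.

\medskip
\noindent\emph{Correctness.} The honest prover plays as in Lemma~\ref{lem:bisection} and then names the two rounds of Lemma~\ref{lem:excerpt}. Whatever the opponent does, $u_S,v_S$ are then the final contents of the registers, so by \eqref{eq:run} we have $F(u_S)=v_S$ exactly when $f_n(x)=1$. If $f_n(x)=1$, every $p$ therefore gives the verdict $1$. If $f_n(x)=0$, Prover~0 names a cell where the two strings differ, and the verdict is $0$.

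\medskip
\noindent\emph{Queries.} The verifier reads the five numbers, and the bits $b_i$ for $i\in S$. It now knows, for each of $u_S$ and $v_S$, which string among $\start(x),\acc,w_1,\dots,w_m$ to look at. It reads cell $p$ of $v_S$, and cell $p$ of $u_S$ with its neighbours, using at most $g$ queries per cell. On any transcript the total is at most
\[
4\lceil\log m\rceil+\lceil\log s\rceil+4+4g \;=\; 5\log s+O(1)\;=\;O(\log n). \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lower}
$\{f : DQC(f)\le O(\log n)\}\subseteq\PSP$
\end{lemma}

\begin{proof}
Let $V$ be the verifier of a debate for $f_n$, of depth $\ell=O(\log n)$. This tree has fewer than $2^\ell$ internal nodes, so it mentions $r<2^\ell$ transcript bits. Rename them $y_1,\dots,y_r$ in order of play. Deleting a quantifier over a variable that does not occur leaves the truth of a formula unchanged, so \eqref{eq:debate} becomes
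\[
f_n(x)=1\iff Q_1y_1\ \dots\ Q_ry_r:\ V(x,y)=1,\qquad Q_j\in\{\forall,\exists\}.
\]
Give $Q_1,\dots,Q_r$ and the relabelled tree as advice, which takes $O(2^\ell\log(n+2^\ell))=\mathrm{poly}(n)$ bits. A single machine evaluates all such formulas by recursion: at level $j$ it tries $y_j=0$ and then $y_j=1$ in the same space, and combines the answers according to $Q_j$. It keeps $O(1)$ bits for each of the $r$ levels, and at the bottom it follows one path through $V$. This takes polynomial space.
\end{proof}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} together give Theorem~\ref{thm:main}.

\medskip
\noindent\textbf{Remark on the verifier.} As in \cite{BIMNPS}, the verifier has little to compute. It compares four round numbers, works out a few addresses, and consults a table of constant size. No message is ever illegal, and the only test it performs is on one cell in one step of the original machine.

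\medskip
\noindent\textbf{Remark on the constant.} The gain here is in simplicity, and the constant $5$ is not the best available. Restating both endpoints in every round, in the manner of \cite{SM}, produces $O(s^2)$ constraints of constant size, and naming one of them costs $2\log s+O(1)$ queries.

\section{Conclusion}\label{sec:conclusion}

The ordinary bisection debate can be judged with logarithmically many queries once $O(\log n)$ bits of pointers are added at the end. The judge needs no certificate of what it would have concluded from the full transcript. It is enough that each side may choose part of what the judge reads.

\subsection*{Open Problems}

\begin{itemize}
\item \textbf{Other debates with short excerpts}: Lemma~\ref{lem:excerpt} works because a later claim completely supersedes an earlier one. Which other protocols, for instance those involving human judgements, contain a few rounds that fix the verdict whatever else is quoted alongside them?

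\item \textbf{The leading constant}: How small can $c$ be in a bound $DQC(f)\le c\log s+O(1)$ for all functions computable in space $s\ge n$? The remark above gives $c=2$, and the $\log n$ lower bound of \cite{BIMNPS}, applied to parity, forces $c\ge1$.
\end{itemize}

\end{document}
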